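# A short proof of the error estimates for Newton-type methods in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Jin's order optimal error estimate for iteratively regularized Newton-type methods in Hilbert scales, stopped by the discrepancy principle. As in the original theorem, the derivative satisfies a two-sided smoothing estimate of order $a$, the nonlinearity and the initial error are small, and the initial error has smoothness $0\le\mu\le a+2s$, where $s$ is the index of the method. The proof uses one splitting of the initial error and one induction, and does not need the Heinz inequality. It also shows that a tangential cone condition with a sufficiently small constant is enough, and that the discrepancy parameter need only exceed the uniform bound of the residual functions.

## 1. Introduction

We are concerned with the equation

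$$F(x)=y_0, \tag{1.1}$$

where $F:D(F)\subset X\to Y$ is a Fréchet differentiable map between real Hilbert spaces. The equation is supposed to have a solution $x^\dagger$, which is to be approximated from data $y_\delta$ with

$$\|y_\delta-y_0\|\le\delta,\qquad \delta>0. \tag{1.2}$$

When (1.1) is ill-posed, Newton's method has to be regularized in every step, as in the Gauss–Newton method of Bakushinskii [1] and the filter methods of Kaltenbacher [9]. Regularization in Hilbert scales goes back to Natterer [13], and was developed for general linear methods by Tautenhahn [15]. Jin [6, theorem 2.1] combined the two approaches. Under the assumptions recalled in corollary 2.1 below, he proved that the discrepancy principle gives order optimal error bounds. Related results in Hilbert scales were later obtained for inexact Newton methods [8] and for a simplified Gauss–Newton method [11].

The proof in [6] is the only one we know of the theorem in its full generality. It rests on a consequence of the Heinz inequality, which identifies the norms and ranges of fractional powers of the linearized operator with those of the scale. This supplies a new source representation of the initial error at every iterate. A first induction keeps the iterates near $x^\dagger$ and gives termination, and a second one gives the rate. The analysis in [8] depends on the same identification.

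The proof given here uses no fractional power of the linearized operator. We split the initial error into a rough and a smooth part, using only the generator of the scale. A Newton step is then estimated at the two ends of the scale, where duality suffices. A single induction, in which the smoothness of the solution does not appear, yields both termination and the bound needed for the rate.

Several ingredients are borrowed. The splitting is given by the auxiliary elements of Hofmann and Mathé [4], who also interpolate between a weak and a strong bound for the distance to such an element. See [5, 12] for developments and [14] for an early use of auxiliary elements. The arguments of [4, 5, 12] concern Tikhonov regularization and use its minimizing property, which general filter methods lack. Our replacement for it is the identity (2.18), which also reaches the full range $\mu\le a+2s$. A residual recursion under the tangential cone condition was used for the Gauss–Newton method by Kaltenbacher and Previatti de Souza [10]. The absorption of $\delta$ into the next residual and the final interpolation follow [6].

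Section 2.1 collects what we need about Hilbert scales, section 2.2 states the results, and section 2.3 proves them. The methods themselves are unchanged, so we refer to [6, section 3] for numerical tests.

## 2. Newton-type methods in Hilbert scales

### 2.1. Hilbert scales

Let $L$ be a densely defined selfadjoint operator in $X$ which is strictly positive, that is, bounded below by a positive multiple of $I$. Put $\|u\|_t:=\|L^{t/2}u\|$. The space $X_t$ is $D(L^{t/2})$ for $t\ge0$, and the completion of $X$ in this norm for $t<0$; see [2]. Hölder's inequality for the spectral measure of $L$ gives

$$\|u\|_{(1-\theta)t_0+\theta t_1}\le\|u\|_{t_0}^{1-\theta}\|u\|_{t_1}^{\theta},\qquad t_0\le t_1,\quad 0\le\theta\le1,\quad u\in X_{t_1}. \tag{2.1}$$

Fix $a,s\ge0$ and write $b:=a+2s$. Let $T:X\to Y$ be linear with $m\|u\|_{-a}\le\|Tu\|\le M\|u\|_{-a}$ for all $u\in X$, where $0<m\le M$. Then

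$$\|L^{-s}T^*v\|_b\le M\|v\|\qquad\text{for all }v\in Y, \tag{2.2}$$

$$\text{every }w\in X_b\text{ has the form }w=L^{-s}T^*v\text{ with }\|v\|\le\|w\|_b/m. \tag{2.3}$$

Indeed, $|(T^*v,L^{a/2}u)|\le M\|v\|\|u\|$ for $u\in X_a$. Since $L^{a/2}$ is selfadjoint, $T^*v\in X_a$ and $\|T^*v\|_a\le M\|v\|$, which is (2.2). For (2.3), note that

$$|(L^sw,u)|\le\|w\|_b\|u\|_{-a}\le m^{-1}\|w\|_b\|Tu\|,\qquad u\in X.$$

Thus $Tu\mapsto(L^sw,u)$ is a well-defined bounded functional on the range of $T$. Its Riesz representative $v$ satisfies $T^*v=L^sw$ and has the required norm.

### 2.2. The methods

Let $x_0$ be an initial guess, and let $B_\rho:=\{x:\|x-x^\dagger\|\le\rho\}\subset D(F)$. We assume that for all $x,\tilde x\in B_\rho$ and $u\in X$

$$m\|u\|_{-a}\le\|F'(x)u\|\le M\|u\|_{-a},\qquad\|F'(x)L^{-s/2}\|\le1, \tag{2.4}$$

$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\varepsilon\|F(\tilde x)-F(x)\|. \tag{2.5}$$

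The last inequality is the tangential cone condition [3]. The regularization parameters satisfy, for some $p>1$,

$$\alpha_n>0,\qquad1\le\alpha_n/\alpha_{n+1}\le p,\qquad\alpha_n\to0. \tag{2.6}$$

The filters $g_\alpha$ are continuous real functions on $[0,1]$, with residual functions $r_\alpha(\lambda):=1-\lambda g_\alpha(\lambda)$. We require

$$|g_\alpha(\lambda)|\le\tau_1/\alpha,\qquad|\lambda r_\alpha(\lambda)|\le\tau_2\alpha,\qquad|r_\alpha(\lambda)|\le\sigma \tag{2.7}$$

for $0\le\lambda\le1$ and $0<\alpha\le\alpha_0$. Observe that $\sigma\ge r_\alpha(0)=1$ and $|\lambda g_\alpha(\lambda)|\le1+\sigma$.

With $A_n:=F'(x_n)$ and $B_n:=A_nL^{-s/2}$, the iteration is

$$x_{n+1}=x_0-L^{-s/2}g_{\alpha_n}(B_n^*B_n)B_n^*\bigl(F(x_n)-y_\delta-A_n(x_n-x_0)\bigr). \tag{2.8}$$

It is stopped at the first index $n_\delta$ for which

$$\|F(x_{n_\delta})-y_\delta\|\le\tau\delta. \tag{2.9}$$

**Theorem 2.1.** *Assume (1.2) and (2.4)–(2.7). Let $\tau>\sigma$, and let $\varepsilon$ be so small that*

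$$\omega:=1-\sigma/\tau-\varepsilon(1+p+2p\sigma)>0. \tag{2.10}$$

*Then there are constants $C_0,C\ge1$, depending only on $\|L^{-(a+s)}\|$, $\alpha_0$ and $m,M,\varepsilon,p,\tau_1,\tau_2,\sigma,\tau$, with the following property. If $C_0\|x_0-x^\dagger\|\le\rho$, then $n_\delta$ is finite and $x_0,\dots,x_{n_\delta}\in B_\rho$. If in addition $x_0-x^\dagger\in X_\mu$ with $0\le\mu\le a+2s$, then*

$$\|x_{n_\delta}-x^\dagger\|_r\le C\,\|x_0-x^\dagger\|_\mu^{\frac{a+r}{a+\mu}}\,\delta^{\frac{\mu-r}{a+\mu}}\qquad\text{for all }r\in[-a,\mu]. \tag{2.11}$$

When $a=\mu=0$, the exponents in (2.11) may be read as any two nonnegative numbers with sum one. The main theorem of [6] is the following special case.

**Corollary 2.1** ([6, theorem 2.1])**.** *Assume (1.2), (2.4) and (2.6). Suppose that for $x\in B_\rho$ there are bounded linear operators $R_x$ on $Y$ with*

$$F'(x)=R_xF'(x^\dagger),\qquad\|I-R_x\|\le\eta<1.$$

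*Suppose also that, for some $\beta_0\ge1$ and all $\alpha>0$, $\lambda\in[0,1]$,*

$$|\lambda^\gamma g_\alpha(\lambda)|\le\tau_1\alpha^{\gamma-1}\quad(0\le\gamma\le1),\qquad|\lambda^\beta r_\alpha(\lambda)|\le\tau_2\alpha^\beta\quad(0\le\beta\le\beta_0).$$

*Let $\tau>1+\tau_1\sqrt p$ and $x_0-x^\dagger\in X_\mu$ with $0\le\mu\le a+2s$. If $\eta$ and $\|x_0-x^\dagger\|$ are sufficiently small, then $n_\delta$ is finite and (2.11) holds with $C$ independent of $\delta$ and $\|x_0-x^\dagger\|_\mu$.*

Two standard filters illustrate (2.7). The choice $g_\alpha(\lambda)=(\alpha+\lambda)^{-1}$ gives the iteratively regularized Gauss–Newton method in Hilbert scales, with $\tau_1=\tau_2=\sigma=1$. The choice $g_\alpha(\lambda)=\sum_{j=0}^{[1/\alpha]}(1-\lambda)^j$ gives the Newton–Landweber method, with $\tau_1=1+\alpha_0$ and $\tau_2=\sigma=1$.

**Remark 2.1.** For both examples theorem 2.1 admits every $\tau>1$, provided that $\varepsilon(1+3p)<1-1/\tau$. Such a relaxation was anticipated in [6, remark 2.5]. For $s=0$, results for every $\tau>1$ were proved under different hypotheses in [7].

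**Remark 2.2.** The smallness conditions do not involve $\mu$ or $\delta$, and the initial error has to be small only in $X$. The case $a=0$ is included, whereas the termination argument in [6] uses $\alpha_n^{a/(2(a+s))}\to0$. We do not treat the extension to $\mu>a+2s$ for commuting operators which is mentioned in [6, remark 2.2].

### 2.3. Error estimates

Write $e_n:=x_n-x^\dagger$ and $\Lambda:=L^{a+s}$. For $\alpha>0$ we split $e_0=h_\alpha+w_\alpha$, where

$$w_\alpha:=(I+\alpha\Lambda)^{-1}e_0,\qquad h_\alpha:=\alpha\Lambda w_\alpha.$$

Then $w_\alpha\in D(\Lambda)\subset X_b$, and one number measures both parts:

$$\varphi(\alpha):=\|h_\alpha\|_{-a}=\alpha\|w_\alpha\|_b. \tag{2.12}$$

Put $\varphi_n:=\varphi(\alpha_n)$. We have $h_\alpha=\psi(\alpha\Lambda)e_0$ with $\psi(t)=t/(1+t)$. This function is increasing, bounded and continuous, and satisfies $\psi(0)=0$ and $\psi(pt)\le p\psi(t)$. Also $e_0=(I+(\alpha\Lambda)^{-1})h_\alpha$. Hence the spectral theorem, (2.6) and dominated convergence give

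$$\varphi_n\le p\,\varphi_{n+1},\qquad\varphi_n\to0,\qquad\|e_0\|_{-a}\le c_0\varphi_0, \tag{2.13}$$

where $c_0:=1+\|\Lambda^{-1}\|/\alpha_0$.

If $e_0\in X_\mu$ with $0\le\mu\le b$, choose $\kappa\in[0,1]$ such that $\mu=(1-\kappa)(-a)+\kappa b$. Since $\psi(t)\le\min\{1,t^\kappa\}$ and $\Lambda^\kappa L^{-a/2}=L^{\mu/2}$,

$$\|h_\alpha\|_\mu\le\|e_0\|_\mu,\qquad\varphi(\alpha)\le\alpha^\kappa\|e_0\|_\mu. \tag{2.14}$$

We first examine a single step of the iteration.

**Lemma 2.1.** *Assume (2.4), (2.6) and (2.7). Let $x_n\in B_\rho$ and set $z_n:=F(x_n)-y_\delta-A_ne_n$. Then, with $c_1:=\sigma M+\tau_2/m$,*

$$\|F(x_n)-y_\delta+A_n(x_{n+1}-x_n)\|\le\sigma\|z_n\|+c_1\varphi_n. \tag{2.15}$$

*If moreover $\|z_n\|\le c\,\varphi_n$, then*

$$\|e_{n+1}\|_\mu\le C_0\|e_0\|_\mu\qquad\text{whenever }e_0\in X_\mu,\ 0\le\mu\le b, \tag{2.16}$$

*where $C_0\ge1$ depends only on $c,m,M,\tau_1,\tau_2,\sigma$.*

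**Proof.** Abbreviate $\alpha=\alpha_n$, $h=h_\alpha$, $w=w_\alpha$ and $T=A_n$. Let $K:=B_nB_n^*=TL^{-s}T^*$, so that $0\le K\le I$. By (2.3) and (2.12), $w=L^{-s}T^*v$ with $\alpha\|v\|\le\varphi_n/m$. The bracket in (2.8) is

$$f:=z_n+Te_0=\zeta+Kv,\qquad\text{where }\zeta:=z_n+Th,\quad\|\zeta\|\le\|z_n\|+M\varphi_n.$$

As $g_\alpha(B_n^*B_n)B_n^*=B_n^*g_\alpha(K)$, the iteration reads

$$x_{n+1}-x_0=-L^{-s}T^*g_\alpha(K)f. \tag{2.17}$$

The vector on the left of (2.15) is therefore

$$f+T(x_{n+1}-x_0)=r_\alpha(K)f=r_\alpha(K)\zeta+Kr_\alpha(K)v.$$

By (2.7) its norm is at most $\sigma\|\zeta\|+\tau_2\alpha\|v\|$, which proves (2.15).

Now let $\|z_n\|\le c\,\varphi_n$, so that $\|\zeta\|\le(c+M)\varphi_n$. Adding $w$ to (2.17) gives

$$\xi:=e_{n+1}-h=L^{-s}T^*q,\qquad q:=r_\alpha(K)v-g_\alpha(K)\zeta. \tag{2.18}$$

Since $T\xi=Kq$, we obtain from (2.4), (2.2) and (2.7)

$$m\|\xi\|_{-a}\le\|Kq\|\le\tau_2\alpha\|v\|+(1+\sigma)\|\zeta\|,$$

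$$\alpha\|\xi\|_b\le M\alpha\|q\|\le M\bigl(\sigma\alpha\|v\|+\tau_1\|\zeta\|\bigr).$$

Thus $\|\xi\|_{-a}\le c_2\varphi_n$ and $\|\xi\|_b\le c_2\varphi_n/\alpha$, with $c_2$ depending only on the stated constants. By (2.1) and (2.14),

$$\|e_{n+1}\|_\mu\le\|h\|_\mu+\|\xi\|_{-a}^{1-\kappa}\|\xi\|_b^{\kappa}\le\|e_0\|_\mu+c_2\alpha^{-\kappa}\varphi_n\le(1+c_2)\|e_0\|_\mu.\qquad\square$$

It remains to verify the condition $\|z_n\|\le c\,\varphi_n$ for as long as the iteration runs.

**Proof of theorem 2.1.** Set

$$c:=\max\left\{\frac{\tau Mc_0}{\tau-1},\ \frac{pc_1}{\omega}\right\},$$

and let $C_0$ be the corresponding constant of lemma 2.1. Write $d_n:=\|F(x_n)-y_\delta\|$. Call $n$ *active* if $x_k\in B_\rho$ and $d_k>\tau\delta$ for all $k\le n$. For active $n$, condition (2.5) with $x=x_n$ and $\tilde x=x^\dagger$ gives

$$\|z_n\|\le\delta+\varepsilon(d_n+\delta)\le\delta+2\varepsilon d_n\le d_n. \tag{2.19}$$

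The last step holds because $1/\tau+2\varepsilon<1$ by (2.10). We claim that

$$d_n\le c\,\varphi_n\qquad\text{for every active }n. \tag{2.20}$$

If $0$ is active, the mean value inequality, (2.4) and (2.13) give

$$(1-1/\tau)d_0\le\|F(x_0)-y_0\|\le M\|e_0\|_{-a}\le Mc_0\varphi_0,$$

so the claim holds for $n=0$. Suppose that $n+1$ is active and $d_n\le c\,\varphi_n$. By (2.5) with $x=x_n$ and $\tilde x=x_{n+1}$, together with (2.15) and (2.19),

$$d_{n+1}\le\varepsilon(d_n+d_{n+1})+\sigma(\delta+2\varepsilon d_n)+c_1\varphi_n.$$

We insert $\delta<d_{n+1}/\tau$, and then use $\varphi_n\le p\,\varphi_{n+1}$ and $pc_1\le\omega c$, to find

$$(1-\sigma/\tau-\varepsilon)\,d_{n+1}\le\bigl(c_1+(1+2\sigma)\varepsilon c\bigr)\varphi_n\le\bigl(\omega+p(1+2\sigma)\varepsilon\bigr)c\,\varphi_{n+1}.$$

By (2.10), the first and last brackets are the same positive number. This proves (2.20).

By (2.19) and (2.20), the estimate (2.16) holds for every active $n$. Its case $\mu=0$ shows that $x_{n+1}\in B_\rho$, because $C_0\|e_0\|\le\rho$. Active indices satisfy $\tau\delta<c\,\varphi_n$, and $\varphi_n\to0$, so there is a first index $N$ which is not active. Either $N=0$ or $N-1$ is active, and in both cases $x_N\in B_\rho$. Hence $d_N\le\tau\delta$, that is, $N=n_\delta$. In both cases we also have

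$$\|e_{n_\delta}\|_\mu\le C_0\|e_0\|_\mu.$$

On the other hand, (2.4), (2.5) with $x=x^\dagger$, and (2.9) give

$$m\|e_{n_\delta}\|_{-a}\le\|F'(x^\dagger)e_{n_\delta}\|\le(1+\varepsilon)\|F(x_{n_\delta})-y_0\|\le(1+\varepsilon)(1+\tau)\delta.$$

Applying (2.1) to these two bounds yields (2.11) with $C=\max\{C_0,(1+\varepsilon)(1+\tau)/m\}$. $\square$

**Proof of corollary 2.1.** The cases $\gamma=0$, $\beta=1$ and $\gamma=1$ of the filter assumptions give (2.7) with $\sigma=1+\tau_1<\tau$.

Let $x,\tilde x\in B_\rho$, $u:=\tilde x-x$ and $A:=F'(x^\dagger)$. Throughout $B_\rho$ we have $\|(F'(\cdot)-A)u\|\le\eta\|Au\|$. The mean value inequality for $F-A$ then gives $\|F(\tilde x)-F(x)-Au\|\le\eta\|Au\|$. Consequently

$$\|F(\tilde x)-F(x)-F'(x)u\|\le2\eta\|Au\|\le\frac{2\eta}{1-\eta}\|F(\tilde x)-F(x)\|.$$

So (2.5) holds with $\varepsilon=2\eta/(1-\eta)$. For small $\eta$ this satisfies (2.10), and theorem 2.1 applies. $\square$

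## References

[1] Bakushinskii A B 1992 The problem of the convergence of the iteratively regularized Gauss–Newton method *Comput. Math. Math. Phys.* **32** 1353–9

[2] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[3] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[4] Hofmann B and Mathé P 2018 Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales *Inverse Problems* **34** 015007

[5] Hofmann B and Plato R 2020 Convergence results and low-order rates for nonlinear Tikhonov regularization with oversmoothing penalty term *Electron. Trans. Numer. Anal.* **53** 313–28

[6] Jin Q N 2000 Error estimates of some Newton-type methods for solving nonlinear inverse problems in Hilbert scales *Inverse Problems* **16** 187–97

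[7] Jin Q and Tautenhahn U 2009 On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems *Numer. Math.* **111** 509–58 (arXiv:0810.4185)

[8] Jin Q and Tautenhahn U 2011 Inexact Newton regularization methods in Hilbert scales *Numer. Math.* **117** 555–79 (arXiv:1009.3868)

[9] Kaltenbacher B 1998 A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems *Numer. Math.* **79** 501–28

[10] Kaltenbacher B and Previatti de Souza M L 2018 Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space *Numer. Math.* **140** 449–78 (arXiv:1707.07589)

[11] Mahale P and Dadsena P K 2018 Simplified generalized Gauss–Newton method for nonlinear ill-posed operator equations in Hilbert scales *Comput. Methods Appl. Math.* doi:10.1515/cmam-2017-0045

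[12] Miller P and Hohage T 2022 Convergence rates for oversmoothing Banach space regularization *Electron. Trans. Numer. Anal.* **57** 101–26

[13] Natterer F 1984 Error bounds for Tikhonov regularization in Hilbert scales *Appl. Anal.* **18** 29–37

[14] Plato R 1990 Optimal algorithms for linear ill-posed problems yield regularization methods *Numer. Funct. Anal. Optim.* **11** 111–18

[15] Tautenhahn U 1996 Error estimates for regularization methods in Hilbert scales *SIAM J. Numer. Anal.* **33** 2120–30
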